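# Multiplicative deconvolution without an error sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measurement model $Y=X\cdot U$ when the law of the error $U$ is unknown and cannot be sampled. Instead, two unknown populations $X_1$ and $X_2$ are observed through errors with the same law. There are no repeated measurements, and the error need not be symmetric, have moments or belong to a parametric family. The two densities are smooth on unknown bounded intervals and satisfy a generic condition on their boundary jumps and on the zeros of their Mellin transforms. We show that all three distributions are then identified up to a common scale. One estimator, which uses neither the degree of smoothness nor any information on the error, recovers both survival functions and both densities at the minimax rates of the model with *known* error distribution. This holds for ordinary smooth errors, whose Mellin transform may have zeros, and for log-normal errors. The same estimator converges at an explicit logarithmic rate under every error distribution. The main tool is a Lipschitz stability inequality for the cross relation between two convolutions with unknown supports.

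## 1 Introduction

Suppose that a positive random variable $X$ is accessible only through $Y=X\cdot U$, where $U$ is an independent positive error. Recovering the density or the survival function of $X$ is the problem of multiplicative deconvolution. It goes back to the multiplicative censoring model of Vardi (1989). For a known error law, estimators based on the Mellin transform are analysed by Belomestny and Goldenshluger (2020), Brenner Miguel, Comte and Johannes (2021) and Brenner Miguel and Phandoidaen (2022).

Brenner Miguel, Johannes and Siebel (2023) replace knowledge of the error law by a second sample drawn from it. They build on additive results of Neumann (1997), Johannes (2009) and Comte and Lacour (2011), and Johannes and Siebel (2026) extend the approach to linear functionals. An error sample consists of measurements of objects whose true value is known exactly, and such objects are often unavailable. We ask whether the second sample may instead come from another *unknown* population. The observations then follow the laws of
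$$Y_1=X_1\cdot U\qquad\text{and}\qquad Y_2=X_2\cdot U,\tag{1.1}$$
with all three distributions unknown. An error sample corresponds to knowing that $X_2\equiv1$.

The established ways of avoiding an error sample require other information. Li and Vuong (1998) and Capitao-Miniconi, Gassiat and Lehéricy (2024) use repeated measurements. Gassiat, Le Corff and Lehéricy (2022) use dependent coordinates of a multivariate signal. Delaigle and Hall (2016) assume symmetric errors, while Butucea and Matias (2005) and Kneip, Simar and Van Keilegom (2015) assume an error law known up to scale. Carroll, Chen and Hu (2010) use two populations together with a response and covariates. The closest statistical work known to us is Pei and Shen (2017). They identify a discrete variable from a noisy measurement and an exact indicator of whether it exceeds a threshold.

We prove that, for generic pairs of densities with sharp boundaries, the two samples in (1.1) are as good as a known error law at the level of minimax rates. For smoothness $s$, an error of ill-posedness $\gamma>1/2$ and samples of size $N$, the squared risks are of order
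$$N^{-\frac{2(s+1)}{2s+2\gamma+1}}\ \text{ for the survival functions},\qquad N^{-\frac{2s}{2s+2\gamma+1}}\ \text{ for the densities}.$$
The supports may differ and are not known.

The starting point is that the error cancels from the ratio of the two observable Mellin transforms. This cross relation, and the condition of having no common zeros, come from blind identification of finite filters (Xu, Liu, Tong and Kailath, 1995). The associated linear operator is a continuous resultant in the spirit of Gohberg and Heinig (1976). Selecting a simple element of a confidence region is also an established principle, see Davies and Kovac (2001). Our contribution is the nonlinear stability inequality of Proposition 3.4, which allows the supports to move, and the minimax theory that follows from it.

Section 2 describes the model and proves identifiability. Section 3 constructs a confidence region that does not involve the error law and states the stability inequality. Section 4 contains the estimator, its risk bounds and matching lower bounds. The longer proofs are collected in the Appendix.

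## 2 Model assumptions and background

### The two-sample measurement model

**Assumption A.I.** The variables $X_1,X_2,U$ are strictly positive, $U$ is independent of $X_j$, and $X_j$ has a density $f_j$. The law of $U$ is arbitrary. We observe two independent i.i.d. samples $(Y_{1,i})_{i\le n}$ and $(Y_{2,i})_{i\le m}$ from the laws in (1.1), with $N:=n\wedge m\ge16$.

We describe $X_j$ by the density $p_j(x):=e^xf_j(e^x)$ of $\log X_j$ and write $p=(p_1,p_2)$. The observations do not change if both $X_j$ are multiplied by $e^\theta$ and $U$ by $e^{-\theta}$. We therefore measure the loss modulo this scale. Set $q^\theta:=q(\cdot-\theta)$ and $S[q](x):=\int_x^\infty q$, componentwise, and define
$$d_S(q,p):=\inf_{\theta\in\mathbb R}\big\|S[q^\theta]-S[p]\big\|,\qquad d_f(q,p):=\inf_{\theta\in\mathbb R}\|q^\theta-p\|_{\mathbb L^1}.$$
Here $\|\cdot\|$ is the $\mathbb L^2$-norm, and a pair is regarded as a function on two copies of $\mathbb R$. On the original scale, $d_S$ is the $\mathbb L^2(x^{-1}dx)$-distance between survival functions and $d_f$ is the $\mathbb L^1$-distance between densities. Remark 4.5 removes the infimum for a centred error.

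### The (empirical) Mellin transform

**Notation 2.1.** For a function or measure $w$ on $\mathbb R$ let $\mathrm M[w](z):=\int e^{zx}w(dx)$. Thus $\mathrm M[p_j](z)=\mathbb E[X_j^z]$ is the Mellin transform of $X_j$. With $\iota$ the imaginary unit and $t\in\mathbb R$, put $\mathrm M_U(\iota t):=\mathbb E[U^{\iota t}]$ and
$$\mathrm M_Y(\iota t):=\big(\mathbb E[Y_1^{\iota t}],\mathbb E[Y_2^{\iota t}]\big),\qquad \widehat{\mathrm M}_Y(\iota t):=\Big(\frac1n\sum_{i\le n}Y_{1,i}^{\iota t},\ \frac1m\sum_{i\le m}Y_{2,i}^{\iota t}\Big).$$
For $u,v\in\mathbb C^2$ let $\det(u,v):=u_1v_2-u_2v_1$. Then $|\det(u,v)|/|u|$ is the Euclidean distance from $v$ to the line $\mathbb Cu$. Positive constants $\mathfrak c,\mathfrak C$ may change between occurrences.

By independence,
$$\mathrm M_Y(\iota t)=\mathrm M_U(\iota t)\,\mathrm M[p](\iota t).\tag{2.1}$$
The error thus acts on the vector $\mathrm M[p](\iota t)$ as a scalar.

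### Regular pairs and identifiability

Fix $R\ge1$. For an integer $s\ge2$, let $\mathcal D_s$ be the set of probability densities $w$ whose support has a convex hull $[a,b]\subset[-R,R]$ and whose restriction to $[a,b]$ lies in the Sobolev ball
$$\sum_{l=0}^s\|w^{(l)}\|^2_{\mathbb L^2[a,b]}\le R^2.$$
The endpoints vary with $w$, and $w$ may jump there. For $p\in\mathcal D_s^2$ we denote the hulls by $[a_j,b_j]$ and their lengths by $\ell_j$. The boundary values are $\alpha_j:=p_j(a_j)$ and $\beta_j:=p_j(b_j)$. The distributional derivative of $p_j$ is
$$Dp_j=\sigma_j+p_j',\qquad\sigma_j:=\alpha_j\delta_{a_j}-\beta_j\delta_{b_j},$$
where $p_j'$ is extended by zero. Cauchy–Schwarz gives $\ell_j\ge R^{-2}$. By Sobolev embedding, $p_j$, $p_j'$ and the total variation of $Dp_j$ are therefore bounded in terms of $R$. In particular,
$$|\mathrm M[p](\iota t)|\le\mathfrak C(R)\,(1+|t|)^{-1}.\tag{2.2}$$
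Our parameter spaces are the nested sets
$$\mathcal P_s:=\{p\in\mathcal D_s^2:\ \alpha_1+\beta_1+\alpha_2+\beta_2\ge1/R\},$$
equipped with the $\mathbb L^2$-topology. They are compact by Lemma A.1.

**Definition 2.2 (Regular pair).** A pair $p$ is *regular* if

* **(R1)** the entire functions $\mathrm M[p_1]$ and $\mathrm M[p_2]$ have no common zero;
* **(R2)** $\alpha_j+\beta_j>0$ for $j=1,2$, and the numbers $r_j:=\ell_j^{-1}\log(\beta_j/\alpha_j)\in[-\infty,\infty]$ differ.

In arguments that are symmetric in the two populations we number them so that $r_1<r_2$. Then $\alpha_1>0$ and $\beta_2>0$.

**Proposition 2.3 (Regularity is generic).**

1. The regular pairs form an open subset of $\mathcal P_2$.
2. Let $p\in\mathcal D_2^2$ with $\alpha_1+\beta_1>0$ and $\alpha_2\beta_2>0$. If $f_2(x)$ is replaced by the normalised version of $x^cf_2(x)$, the pair is regular for all but countably many $c\in\mathbb R$.
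3. A pair $p\in\mathcal D_2^2$ is regular if, for some $r\in\mathbb R$, the function $e^{-rx}p_1(x)$ is strictly decreasing on $[a_1,b_1]$ and $e^{-rx}p_2(x)$ is strictly increasing on $[a_2,b_2]$.

The third statement covers any two truncated power laws with different exponents. It also covers a single population split according to whether $X$ exceeds an interior threshold, provided $\log X$ has a smooth, strictly log-concave density on a bounded interval. In that case $r$ is the logarithmic derivative of this density at the threshold. The threshold need not be known.

**Lemma 2.4 (Cross relation).** Let $p\in\mathcal P_2$ be regular with $r_1<r_2$.

1. Let $w_1,w_2\in\mathbb L^2$ have compact supports in $[a_1,\infty)$ and $(-\infty,b_2]$, respectively. If $w_1*p_2=w_2*p_1$, then $w$ is a scalar multiple of $p$.
2. If $q\in\mathcal P_2$ and $q_1*p_2=q_2*p_1$, then $q=p^\theta$ for some $\theta\in\mathbb R$.

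Both results are proved in Appendix A.

**Theorem 2.5 (Identifiability).** Let $p,q\in\mathcal P_2$ with $p$ regular, and let $U,U'$ be arbitrary positive errors. If $(p,U)$ and $(q,U')$ generate the same laws of $Y_1$ and $Y_2$, then for some $\theta$ we have $q=p^\theta$, and $U'$ has the law of $e^{-\theta}U$.

*Proof of Theorem 2.5.* Both error transforms are nonzero near $t=0$. By (2.1), $\det(\mathrm M[q],\mathrm M[p])$ vanishes on a segment, and hence everywhere. Lemma 2.4 gives $q=p^\theta$. Since the vector $\mathrm M[p]$ never vanishes, (2.1) yields $\mathrm M_{U'}(\iota t)=e^{-\iota\theta t}\mathrm M_U(\iota t)$. ∎

**Remark 2.6.** The jump required in $\mathcal P_s$ cannot be omitted. Otherwise a small bounded factor of the error could be moved into both $X_j$.

Condition (R1) cannot be omitted either. Suppose that each $p_j$ is positive on $[a_j,b_j]$ and that $z_0$ is a common zero, necessarily non-real. Put $P_\varepsilon(z):=(z-z_0)(z-\bar z_0)+\varepsilon z$. Division of $\mathrm M[p_j]$ by $z-z_0$ replaces $p_j$ by $-\int_{a_j}^xe^{z_0(y-x)}p_j(y)dy$. This keeps the support in $[a_j,b_j]$ and gains a derivative. For small $\varepsilon$, the equations $\mathrm M[q_j]=\mathrm M[p_j]P_\varepsilon/P_0$ therefore define new densities with the same supports and smoothness.

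If $g$ is a sufficiently wide Cauchy density, then $g_\varepsilon:=P_\varepsilon(-D)g/P_0(0)$ is a density for all small $\varepsilon$. By construction, $q_j*g_0=p_j*g_\varepsilon$ for $j=1,2$.

## 3 Estimation strategy for unknown error distribution

By (2.1), a candidate $q$ can explain the data only if $\widehat{\mathrm M}_Y$ is close to the line spanned by $\mathrm M[q]$. We test this on dyadic frequency blocks. Let $\mathcal K:=\{1,2,4,\dots\}\cap[1,N]$, let $B_1:=[0,1]$ and $B_k:=(k/2,k]$ for $k\ge2$, and set
$$\tau_k:=18\,\frac{k+(\log N)^2}{N}.$$

**Definition 3.1 (Compatible pair).** A pair $q\in\mathcal P_2$ is *compatible* with the observations if
$$\int_{B_k}\frac{\big|\det\big(\mathrm M[q](\iota t),\widehat{\mathrm M}_Y(\iota t)\big)\big|^2}{|\mathrm M[q](\iota t)|^2}\,dt\le\tau_k\qquad\text{for all }k\in\mathcal K.$$

The denominator has only isolated zeros, and the integrand is at most $2$. Neither side involves the error law.

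**Lemma 3.2 (Concentration inequality).** Under Assumption A.I with $p\in\mathcal P_2$, the event
$$\Omega:=\Big\{\int_{B_k}|\widehat{\mathrm M}_Y(\iota t)-\mathrm M_Y(\iota t)|^2dt\le\tau_k\ \text{ for all }k\in\mathcal K\Big\}$$
satisfies $\mathbb P(\Omega^C)\le\mathfrak C(R)/N$.

On $\Omega$ the true pair is compatible. It remains to show that every sufficiently smooth compatible pair is close to it. The next lemma controls the difference of two survival functions even when the endpoints of their densities differ.

**Lemma 3.3 (Interpolation).** There are constants $h_0,\mathfrak C>0$, depending only on $s$ and $R$, with the following property. Let $u,v\in\mathcal D_s$, $\theta\in\mathbb R$ and $G:=S[v^\theta]-S[u]$. If $\|G\|\le h^{s+1}$ for some $h\in(0,h_0]$, then
$$\|G\|_\infty\le\mathfrak Ch^{s+1/2},\qquad\|v^\theta-u\|_{\mathbb L^1}\le\mathfrak Ch^s,\tag{3.1}$$
and for every $K\ge1/h$,
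$$\|\mathrm M[G](\iota\,\cdot)\|_{\mathbb L^2(|t|>K)}\le\mathfrak Ch^{s+1}(hK)^{-1/4}.\tag{3.2}$$
In particular, $d_f\le\mathfrak C\,d_S^{\,s/(s+1)}$ on $\mathcal P_s$.

**Assumption B.I.** The true pair belongs to $\mathcal F\cap\mathcal P_s$ for some integer $s\ge2$, where $\mathcal F$ is a closed subset of $\mathcal P_2$ consisting of regular pairs.

For example, $\mathcal F$ may be a single regular pair or a small closed neighbourhood of one. The estimator will not use $\mathcal F$.

For $\rho\in(0,1]$, call a symmetric measurable set $E\subset\mathbb R$ *$\rho$-thick* if it meets every interval of length $1/\rho$ in a set of measure at least $\rho$. Write
$$W_{q,p}(t):=\det\big(\mathrm M[q](\iota t),\mathrm M[p](\iota t)\big).$$

**Proposition 3.4 (Stability inequality).** Let $\mathcal F$ be as in Assumption B.I. There is a constant $\mathfrak C=\mathfrak C(s,R,\mathcal F,\rho)$ such that
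$$d_S(q,p)\le\mathfrak C\Big(\|W_{q,p}\|_{\mathbb L^2(E\cap[-K,K])}+K^{-s-1}\Big)$$
for all $p\in\mathcal F\cap\mathcal P_s$, all $q\in\mathcal P_s$, all $\rho$-thick sets $E$ and all $K\ge1$.

The proofs are in Appendix B. The idea behind Proposition 3.4 is that at high frequencies the boundary jumps act as reference impulses. After division by them, the errors in the two populations occupy opposite half-lines and cannot cancel. Condition (R1) excludes cancellation at bounded frequencies. Working with survival functions makes the displacement of the endpoints negligible.

## 4 Data driven estimation

**Definition 4.1 (Smoothest compatible pair).** Let $\hat s$ be the largest $s'\in\{2,\dots,N\}$ for which $\mathcal P_{s'}$ contains a compatible pair, and let $\hat p$ be such a pair in $\mathcal P_{\hat s}$. If there is no compatible pair, let $\hat p$ be a fixed element of $\mathcal P_2$. We estimate the density and the survival function of $X_j$ by
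$$\hat f_j(x):=x^{-1}\hat p_j(\log x),\qquad\widehat S_j(x):=S[\hat p_j](\log x).$$

By dominated convergence, the integrals in Definition 3.1 are jointly continuous in $q$ and the observations. Since the sets $\mathcal P_s$ are compact, $\hat p$ can be chosen measurably. Its only input besides the data is $R$.

**Theorem 4.2 (Main result).** Let Assumptions A.I and B.I hold.

1. Let $E$ be $\rho$-thick and set $\Delta_k:=1\vee\sup_{t\in E\cap[0,k]}|\mathrm M_U(\iota t)|^{-2}$. Then, with $\mathfrak C=\mathfrak C(s,R,\mathcal F,\rho)$,
$$\mathbb E\big[d_S^2(\hat p,p)\big]\le\mathfrak C\min_{K\in\mathcal K}\Big\{K^{-2(s+1)}+\frac1N\sum_{k\in\mathcal K,\,k\le K}\Delta_k\frac{k+(\log N)^2}{k^2}\Big\}.\tag{4.1}$$
2. Let $t_0\in(0,1]$ be such that $|\mathrm M_U(\iota t)|\ge1/2$ on $[0,t_0]$. Every error law admits such a $t_0$. Then, with $\mathfrak C=\mathfrak C(s,R,\mathcal F,t_0)$,
$$\mathbb E\big[d_S^2(\hat p,p)\big]\le\mathfrak C\Big(\frac{\log\log N}{\log N}\Big)^{2(s+1)}.\tag{4.2}$$
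3. Up to a constant, $\mathbb E[d_f^2(\hat p,p)]$ is bounded by either right-hand side raised to the power $s/(s+1)$.

*Proof of Theorem 4.2.* Both losses are bounded on $\mathcal P_2$, and both right-hand sides are at least $\mathfrak c/N$. We may therefore assume that $N$ is large and, by Lemma 3.2, work on $\Omega$. There $p$ is compatible, so $\hat s\ge s$ and $\hat p\in\mathcal P_s$.

Write $W:=W_{\hat p,p}$. The triangle inequality for the distance to a line and (2.1) give
$$\int_{B_k}\frac{|W(t)|^2\,|\mathrm M_U(\iota t)|^2}{|\mathrm M[\hat p](\iota t)|^2}\,dt\le4\tau_k.$$
By (2.2), it follows that
$$\int_{B_k}|W(t)|^2|\mathrm M_U(\iota t)|^2dt\le\mathfrak Ck^{-2}\tau_k.\tag{4.3}$$
Since $|W|$ is even, summation over $k\le K$ and Proposition 3.4 prove (4.1).

For (4.2) we extrapolate from low frequencies, in the spirit of Meister (2007). By (4.3), $\|W\|_{\mathbb L^2[0,t_0]}\le\mathfrak CN^{-1/2}\log N$. Put
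$$J:=\Big\lfloor\frac{\log N}{4\log\log N}\Big\rfloor,\qquad K:=\frac J{16eR}.$$
The function $W$ is the Fourier transform of a measure on $[-2R,2R]$ of total variation at most $2$. Its Taylor polynomial $T$ of degree $J-1$ at the origin therefore satisfies
$$|W(t)-T(t)|\le2(2eR|t|/J)^J.$$
Expand $T$ in Legendre polynomials on $[0,t_0]$. The bound $|P_l(x)|\le(2(|x|\vee1))^l$ and Cauchy–Schwarz yield
$$\sup_{[0,K]}|T|\le Jt_0^{-1/2}(4K/t_0)^J\|T\|_{\mathbb L^2[0,t_0]}.$$
For large $N$ we have $(4K/t_0)^J\le(\log N)^J\le N^{1/4}$. Also $8eRK/J=1/2$. Hence
$$\sup_{[0,K]}|W|\le\mathfrak CJ\big(N^{-1/4}\log N+2^{-J}\big)\le\mathfrak CK^{-s-3/2}.$$
Proposition 3.4 with $E=\mathbb R$ gives (4.2).

The last assertion follows from Lemma 3.3 on $\Omega$ and Jensen's inequality. ∎

### Minimax optimal rates

Let $\mathcal U(\gamma,\rho)$ be the set of error laws for which
$$\{t:\ |\mathrm M_U(\iota t)|\ge\rho(1+|t|)^{-\gamma}\}$$
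is $\rho$-thick. For suitable parameters, it contains the usual ordinary smooth errors, such as uniform, beta and Pareto laws. It also contains laws whose transform has infinitely many zeros, such as the log-uniform law.

**Corollary 4.3 (Ordinary smooth errors).** For $\gamma>1/2$, uniformly over $p\in\mathcal F\cap\mathcal P_s$ and error laws in $\mathcal U(\gamma,\rho)$,
$$\mathbb E\big[d_S^2(\hat p,p)\big]\le\mathfrak CN^{-\frac{2(s+1)}{2s+2\gamma+1}},\qquad\mathbb E\big[d_f^2(\hat p,p)\big]\le\mathfrak CN^{-\frac{2s}{2s+2\gamma+1}}.$$

*Proof of Corollary 4.3.* We have $\Delta_k\le\mathfrak Ck^{2\gamma}$. Choose $K\asymp N^{1/(2s+2\gamma+1)}$. The sum in (4.1) is at most $\mathfrak CK^{2\gamma-1}+\mathfrak C(\log N)^3(1\vee K^{2\gamma-2})$. The first term dominates because $\gamma>1/2$. ∎

Table 1 collects the rates.

| Error law | Survival functions, $d_S^2$ | Densities, $d_f^2$ |
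|---|---|---|
| $\mathcal U(\gamma,\rho)$, $\gamma>1/2$ | $N^{-\frac{2(s+1)}{2s+2\gamma+1}}$ | $N^{-\frac{2s}{2s+2\gamma+1}}$ |
| arbitrary, in particular log-normal | $\big(\frac{\log\log N}{\log N}\big)^{2(s+1)}$ | $\big(\frac{\log\log N}{\log N}\big)^{2s}$ |

*Table 1*

The next theorem, proved in Appendix C, shows that these rates cannot be improved. Its losses are $d_S^2$ and $d_f^2$ computed from the first population alone, which are at most the losses for the pair.

**Theorem 4.4 (Lower bounds).** Let $p^\circ\in\mathcal P_s$ be regular, with both Sobolev norms strictly below $R$. Let $\mathcal F$ contain a neighbourhood of $p^\circ$ in $\mathcal P_s$, and let $\gamma>1/2$. Up to positive constants, the minimax risks over $\mathcal F\cap\mathcal P_s$ are bounded below as follows.

1. For a fixed and known error law in $\mathcal U(\gamma,\rho)$, they are at least the first row of Table 1 with $n$ in place of $N$.
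2. For a known standard log-normal error, they are at least the second row with $n$ in place of $N$.
3. Suppose that $\inf_t(1+|t|)|\mathrm M[p_1^\circ](\iota t)|>0$ and that $\rho$ is small enough. For an unknown error law in $\mathcal U(\gamma,\rho)$, they are at least the first row with $m$ in place of $N$, whatever the value of $n$.

Apply the first two statements to the population with the smaller sample. They show that $\hat p$ is minimax optimal for the pair, and that revealing the error law would not improve the rates. By the third statement, both sample sizes matter equally even if only $X_1$ is of interest. This differs from the case of a pure error sample, which may be of smaller order than $n$ without affecting the rate (Neumann, 1997).

**Remark 4.5 (Fixing the scale).** Suppose that $\mathbb E[\log U]=0$ and $\mathbb E[(\log U)^2]<\infty$. Translate $\hat p$ so that the mean of $\hat p_1$ equals the sample mean of the $\log Y_{1,i}$. This translation differs from the one attaining $d_S$ by at most $\mathfrak Cd_S$ plus the error of the sample mean. A translation by $\theta$ changes either norm by at most $\mathfrak C|\theta|$. In view of (3.1), all upper bounds then hold without the infimum over $\theta$, with an additional term of order $1/n$.

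**Remark 4.6 (Scope).** The constant in Proposition 3.4 comes from a compactness argument and is not explicit. Densities that vanish at both ends of their support are not covered. The estimator solves a non-convex feasibility problem, and we do not study its computation.

# Appendix

## A Proofs of Section 2

**Lemma A.1 (Compactness).** The sets $\mathcal D_s$ and $\mathcal P_s$ are compact. If $w_\nu\to w$ in $\mathcal D_2$, then $w_\nu'\to w'$ in $\mathbb L^1$ and both boundary values converge. If a boundary value of $w$ is positive, the corresponding endpoints converge as well.

*Proof of Lemma A.1.* Every sequence in $\mathcal D_s$ has a subsequence whose endpoints converge to some $a^*<b^*$. Rescaled to $[0,1]$, the functions are bounded in $H^s$. Along a further subsequence they converge weakly in $H^s$ and strongly in $C^1$. The limit $w$ is a density in $\mathcal D_s$. The functions and their derivatives, extended by zero, converge boundedly almost everywhere.

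If $w(a^*)>0$, then $a^*$ is the left endpoint of the support of $w$. Otherwise $w$ vanishes at that left endpoint by continuity. In both cases the left boundary values converge to that of $w$. The right end is treated in the same way. Since this applies to every subsequence, all claims follow. ∎

Let $p$ be regular and fix a real $r\in(r_1,r_2)$. Then
$$\beta_1e^{-r\ell_1}<\alpha_1,\qquad\alpha_2e^{r\ell_2}<\beta_2.\tag{A.1}$$
By Lemma A.1, these inequalities hold with a uniform margin in a neighbourhood of $p$. Integrating by parts twice gives
$$ze^{-za_1}\mathrm M[p_1](z)=-\alpha_1+\beta_1e^{z\ell_1}+O(|z|^{-1})\qquad(\operatorname{Re}z\le-r),$$
$$ze^{-zb_2}\mathrm M[p_2](z)=\beta_2-\alpha_2e^{-z\ell_2}+O(|z|^{-1})\qquad(\operatorname{Re}z\ge-r).$$
Hence, for $|z|\ge\mathfrak C$ and uniformly in that neighbourhood,
$$|ze^{-za_1}\mathrm M[p_1](z)|\ge\mathfrak c\quad(\operatorname{Re}z\le-r),\qquad|ze^{-zb_2}\mathrm M[p_2](z)|\ge\mathfrak c\quad(\operatorname{Re}z\ge-r).\tag{A.2}$$

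*Proof of Proposition 2.3.* (1) By (A.1), condition (R2) holds near a regular pair $p$. By (A.2), the common zeros of nearby pairs lie in a fixed disc. If pairs with common zeros converged to $p$, a limit point of these zeros would contradict (R1).

(2) The modification translates the zeros of $\mathrm M[p_2]$ by $-c$ and replaces the finite number $r_2$ by $r_2+c$. Both zero sets are countable, so only countably many $c$ are excluded.

(3) Clearly $r_1<r<r_2$. On $[a_1,b_1]$ write $e^{-rx}p_1(x)=\mu([x,b_1])$, where $\mu$ is a positive measure with a nonzero absolutely continuous part. For $\zeta:=z+r\ne0$ with $\operatorname{Re}\zeta\le0$, the number
$$-\zeta e^{-\zeta a_1}\mathrm M[p_1](z)=\int\big(1-e^{\zeta(y-a_1)}\big)\mu(dy)$$
has positive real part. This is the classical argument of Pólya (1918). Since also $\mathrm M[p_1](-r)>0$, the function $\mathrm M[p_1]$ has no zero with $\operatorname{Re}z\le-r$. By reflection, $\mathrm M[p_2]$ has none with $\operatorname{Re}z\ge-r$. ∎

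*Proof of Lemma 2.4.* (1) By (R1), the function
$$H:=\mathrm M[w_1]/\mathrm M[p_1]=\mathrm M[w_2]/\mathrm M[p_2]$$
is entire. Approximating $w_1$ in $\mathbb L^1$ by smooth functions shows that $e^{-za_1}\mathrm M[w_1](z)\to0$ as $|z|\to\infty$ in $\operatorname{Re}z\le-r$. Likewise $e^{-zb_2}\mathrm M[w_2](z)\to0$ in $\operatorname{Re}z\ge-r$. By (A.2), $H(z)=o(|z|)$ in the whole plane, so $H$ is constant.

(2) Mark the quantities belonging to $q$ with a tilde. Titchmarsh's (1926) theorem states that convex hulls of supports add under convolution of compactly supported integrable functions. Hence there are $u,v\in\mathbb R$ with
$$\tilde a_j=a_j+u,\qquad\tilde b_j=b_j+v\qquad(j=1,2).$$
The atomic parts of $Dq_1*Dp_2=Dq_2*Dp_1$ give $\tilde\sigma_1*\sigma_2=\tilde\sigma_2*\sigma_1$. Comparing the masses at the two extreme points, we find
$$\tilde\alpha_1\alpha_2=\tilde\alpha_2\alpha_1,\qquad\tilde\beta_1\beta_2=\tilde\beta_2\beta_1.$$
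As $\alpha_1,\beta_2>0$, there are $\lambda,\mu\ge0$ with $\tilde\alpha_j=\lambda\alpha_j$ and $\tilde\beta_j=\mu\beta_j$. The remaining terms then factor as
$$(\lambda\delta_u-\mu\delta_v)*\big(\alpha_1\beta_2\,\delta_{a_1+b_2}-\alpha_2\beta_1\,\delta_{a_2+b_1}\big)=0.$$
The second factor vanishes only if $\ell_1=\ell_2$ and $\alpha_1\beta_2=\alpha_2\beta_1$, which would give $r_1=r_2$. Since the transforms of both factors are entire, it follows that $\lambda\delta_u=\mu\delta_v$. The pair $q$ has a jump, so $(\lambda,\mu)\ne(0,0)$ and therefore $u=v$. Part (1) applies to $q^{-u}$, and equality of the total masses gives $q^{-u}=p$. ∎

## B Proofs of Section 3

We use two published inequalities.

**Lemma B.1 (Talagrand's inequality; Birgé and Massart, 1998, Corollary 2).** Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal H$ be a countable class of real functions with $|\phi|\le\psi$ and $\mathbb E[\phi^2(Z_1)]\le\tau$ for all $\phi\in\mathcal H$. Put
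$$Z:=\sup_{\phi\in\mathcal H}\Big|\frac1n\sum_{i\le n}\phi(Z_i)-\mathbb E[\phi(Z_1)]\Big|.$$
If $\mathbb E[Z]\le\Psi$, then for all $\kappa>0$ and a universal constant $\mathfrak c$,
$$\mathbb P(Z\ge2\Psi+\kappa)\le3\exp\Big(-\mathfrak cn\Big(\frac{\kappa^2}\tau\wedge\frac\kappa\psi\Big)\Big).$$

**Lemma B.2 (Logvinenko–Sereda inequality; Kovrijkine, 2001).** Let $W$ be the Fourier transform of an $\mathbb L^2$-function supported in $[-L,L]$. Then $\|W\|\le\mathfrak C(\rho,L)\|W\|_{\mathbb L^2(E)}$ for every $\rho$-thick set $E$.

*Proof of Lemma 3.2.* Fix $j$ and $k$. The $\mathbb L^2(B_k)$-norm of the $j$-th component of $\widehat{\mathrm M}_Y-\mathrm M_Y$ is a supremum as in Lemma B.1. The functions are
$$y\mapsto\operatorname{Re}\int_{B_k}y^{\iota t}u(t)dt,$$
with $u$ in a countable dense subset of the unit ball of $\mathbb L^2(B_k)$. We may take $\psi=\sqrt k$ and $\Psi=\sqrt{k/N}$. The density of $\log Y_j$ is bounded by $\|p_j\|_\infty$, so Plancherel's identity allows $\tau=\mathfrak C(R)$.

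Choose $\kappa^2=(k+(\log N)^2)/N$. The norm exceeds $3\kappa$ with probability at most $3\exp\big(-\mathfrak c(R)((\log N)^2\wedge\sqrt N)\big)$. A union bound over $j$ and $k$ completes the proof. ∎

*Proof of Lemma 3.3.* Let $I$ be the intersection of the support hulls of $u$ and $v^\theta$. The function $G$ is Lipschitz with constant $\mathfrak C(R)$, so $\|G\|_\infty\le1/4$ if $h_0$ is small. Then $u$ has mass at least $1/2$ on $I$. Hence $|I|\ge1/(4R^2)$, and we may assume $h_0\le1/(4R^2)$.

The support of $G$ is covered by $I$ and at most two adjacent intervals. On each adjacent interval one of the two densities vanishes. Thus $|G|$ is monotone there and largest at the junction with $I$. On each of the three intervals, $G$ belongs to $H^{s+1}$ with $\|G^{(s+1)}\|\le2R$.

Let $J$ be one of these intervals and let $0<\eta\le h\wedge|J|$. Apply the Sobolev interpolation inequality on subintervals of length between $\eta$ and $2\eta$. After rescaling and summing,
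$$\eta\|G'\|_{\mathbb L^2(J)}+\eta^{1/2}\|G\|_{\mathbb L^\infty(J)}\le\mathfrak C\big(\|G\|_{\mathbb L^2(J)}+\eta^{s+1}\|G^{(s+1)}\|_{\mathbb L^2(J)}\big)\le\mathfrak Ch^{s+1}.\tag{B.1}$$
The choice $J=I$, $\eta=h$ proves the first bound in (3.1). The second follows from
$$\|v^\theta-u\|_{\mathbb L^1}\le\sqrt{2R}\,\|G'\|_{\mathbb L^2(I)}+2\|G\|_\infty.$$

For (3.2) take $\eta:=\sqrt{h/K}\le h$. If $|J|<\eta$, then
$$\|G\mathbb 1_J\|\le\eta^{1/2}\|G\|_\infty\le\mathfrak Ch^{s+1}(hK)^{-1/4}.$$
If $|J|\ge\eta$, integration by parts and (B.1) give
$$\|\mathrm M[G\mathbb 1_J](\iota\,\cdot)\|_{\mathbb L^2(|t|>K)}\le\mathfrak C\big(K^{-1/2}\|G\|_\infty+K^{-1}\|G'\|_{\mathbb L^2(J)}\big)\le\mathfrak Ch^{s+1}(hK)^{-1/2}.$$
Summing over the three intervals proves (3.2). The final assertion follows from (3.1) when $d_S\le h_0^{s+1}$, and from $d_f\le4$ otherwise. ∎

*Proof of Proposition 3.4.* Suppose that the claim fails. Then there are $p^\nu\in\mathcal F\cap\mathcal P_s$, $q^\nu\in\mathcal P_s$, $\rho$-thick sets $E_\nu$ and $K_\nu\ge1$ such that
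$$d_\nu:=d_S(q^\nu,p^\nu)>\nu\big(\|W_\nu\|_{\mathbb L^2(E_\nu\cap[-K_\nu,K_\nu])}+K_\nu^{-s-1}\big),$$
where $W_\nu:=W_{q^\nu,p^\nu}$. In this proof the superscript $\nu\in\mathbb N$ is an index, and we pass to subsequences without comment.

Put $h_\nu:=d_\nu^{1/(s+1)}$. Then $h_\nu K_\nu\to\infty$. Since $d_\nu$ is bounded, also $K_\nu\to\infty$. Lemma B.2 gives
$$\|W_\nu\|\le\mathfrak C\big(d_\nu/\nu+\|W_\nu\|_{\mathbb L^2(|t|>K_\nu)}\big).\tag{B.2}$$

*Step 1: localisation.* By (2.2) and (B.2), $\|W_\nu\|\to0$. By compactness, $p^\nu\to p\in\mathcal F$ and $q^\nu\to q\in\mathcal P_s$. Thus $W_{q,p}=0$, and Lemma 2.4 shows that $q$ is a translate of $p$. Hence $d_\nu\to0$. We number the populations so that $r_1<r_2$ for $p$.

The infimum defining $d_\nu$ is attained at some $|\theta|\le4R$. Replace $q^\nu$ by this best translate, which leaves $|W_\nu|$ unchanged. Now $q^\nu\to p$, with the further convergences of Lemma A.1. Set
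$$G^\nu:=S[q^\nu]-S[p^\nu],\qquad\bar w^\nu:=G^\nu/d_\nu.$$
These pairs are supported in $[-5R,5R]$, and $\|\bar w^\nu\|=1$. Differentiating the squared loss at the best translation gives $\langle\bar w^\nu,q^\nu\rangle=0$.

*Step 2: linearisation.* Define
$$T_\nu w:=w_1*Dp_2^\nu-w_2*Dp_1^\nu.$$
These operators are uniformly bounded on $\mathbb L^2$. Since $DG^\nu=p^\nu-q^\nu$, we have exactly
$$\mathrm M[T_\nu G^\nu](\iota t)=-W_\nu(t).$$
In particular, $|W_\nu(t)|\le\mathfrak C|\mathrm M[G^\nu](\iota t)|$. By (3.2) and $h_\nu K_\nu\to\infty$, the last term in (B.2) is $o(d_\nu)$. Consequently $\|T_\nu\bar w^\nu\|\to0$.

*Step 3: the moving endpoints.* Let $a_1^\nu$ and $b_2^\nu$ be the endpoints belonging to $p^\nu$, and put
$$w_1^\nu:=\bar w_1^\nu\mathbb 1_{[a_1^\nu,\infty)},\qquad w_2^\nu:=\bar w_2^\nu\mathbb 1_{(-\infty,b_2^\nu]}.$$
Let $\varepsilon_\nu\ge0$ be the length by which the support of $q_1^\nu$ extends to the left of $a_1^\nu$. Since $\alpha_1>0$, Lemma A.1 gives $\varepsilon_\nu\to0$. Together with the uniform bound on the derivatives, it also gives $q_1^\nu\ge\alpha_1/2$ on this piece for large $\nu$. By (3.1),
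$$\alpha_1\varepsilon_\nu/2\le\|G_1^\nu\|_\infty\le\mathfrak Ch_\nu^{s+1/2}.$$
It follows that
$$\|\bar w_1^\nu-w_1^\nu\|^2\le\mathfrak C\varepsilon_\nu/h_\nu\to0.$$
The same argument with $\beta_2>0$ applies to the second component. We have thus obtained
$$\|w^\nu\|\to1,\qquad\|T_\nu w^\nu\|\to0,\qquad\langle w^\nu,p\rangle\to0.\tag{B.3}$$

*Step 4: the weak limit.* Let $w^\nu\to w$ weakly in $\mathbb L^2$. All supports are uniformly bounded, so the transforms converge pointwise. By (B.3), $w_1*p_2=w_2*p_1$. The supports of $w_1$ and $w_2$ lie in $[a_1,\infty)$ and $(-\infty,b_2]$. Lemma 2.4 shows that $w$ is a multiple of $p$. Since $\langle w,p\rangle=0$, we get $w=0$.

Thus $\mathrm M[w^\nu](\iota t)\to0$ boundedly for $t\in\mathbb R$. Plancherel's identity and dominated convergence give $w_1^\nu*p_2'\to0$ and $w_2^\nu*p_1'\to0$ in $\mathbb L^2$. By Lemma A.1, we may replace $p_j'$ by $(p_j^\nu)'$. Hence only the atomic part of $T_\nu$ remains, and
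$$v_\nu:=w_1^\nu*\sigma_2^\nu-w_2^\nu*\sigma_1^\nu\to0\quad\text{in }\mathbb L^2.\tag{B.4}$$

*Step 5: separation of the populations.* Multiply all functions and measures in (B.4) by $e^{-rx}$, with $r$ as in (A.1), and keep the notation. This operation respects convolution and changes the norms by bounded factors. Now
$$\sigma_1^\nu=A_\nu\delta_{a_1^\nu}-A_\nu'\delta_{b_1^\nu},\qquad0\le A_\nu'\le A_\nu-\mathfrak c.$$
Its inverse under convolution is
$$\kappa_1^\nu:=A_\nu^{-1}\sum_{l\ge0}(A_\nu'/A_\nu)^l\,\delta_{l\ell_1^\nu-a_1^\nu}.$$
This measure has uniformly bounded total variation and is supported in $[-a_1^\nu,\infty)$. In the same way, $\sigma_2^\nu$ has a uniformly bounded inverse $\kappa_2^\nu$ supported in $(-\infty,-b_2^\nu]$. Therefore
$$v_\nu*\kappa_1^\nu*\kappa_2^\nu=w_1^\nu*\kappa_1^\nu-w_2^\nu*\kappa_2^\nu.$$
The two terms on the right are supported in $[0,\infty)$ and $(-\infty,0]$, respectively. By (B.4), each tends to zero in $\mathbb L^2$. Convolving them with $\sigma_1^\nu$ and $\sigma_2^\nu$ gives $\|w^\nu\|\to0$, which contradicts (B.3). ∎

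## C Proofs of Section 4

We use the following combination of Lemma 2.9 and Theorem 2.5 of Tsybakov (2009). Let $(\mathbb P_\omega)_{\omega\in\{0,1\}^k}$, $k\ge8$, be hypotheses whose Kullback–Leibler divergences from $\mathbb P_0$ are at most a sufficiently small universal multiple of $k$. Suppose that their parameters are at least $\Delta$ apart in a pseudometric whenever the indices differ in at least $k/8$ places. Then the minimax squared risk is at least $\mathfrak c\Delta^2$.

The first part of the proof follows the classical scheme of Fan (1991).

*Proof of Theorem 4.4.* **The perturbations.** Choose an interval $[x_0,x_0+L]$ in the interior of the support of $p_1^\circ$ on which $p_1^\circ$ is bounded away from zero. Let $\varphi$ be the derivative of order $\bar\gamma:=\lceil\gamma\rceil+1$ of a nonzero function in $C_c^\infty(0,1)$. For $\omega\in[-1,1]^k$ put
$$\xi_\omega(x):=\varepsilon k^{-s}\sum_{l=0}^{k-1}\omega_l\,\varphi\big(k(x-x_0)/L-l\big),\qquad p_{1,\omega}:=p_1^\circ+\xi_\omega.$$
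We have $\|\xi_\omega\|_{H^s}\le\mathfrak C\varepsilon$. For small $\varepsilon$, all pairs $(p_{1,\omega},p_2^\circ)$ therefore belong to $\mathcal F\cap\mathcal P_s$.

Let $\Lambda(\theta)$ denote either of the two distances between $p_{1,\omega}^\theta$ and $p_{1,\omega'}$ before minimisation. It suffices to consider $|\theta|\le4R$. All $p_{1,\omega}$ have the same mean, so $|\theta|\le\mathfrak C\Lambda(\theta)$. Hence
$$\Lambda(0)\le\Lambda(\theta)+\mathfrak C|\theta|\le\mathfrak C\Lambda(\theta).$$
The bumps have disjoint supports, and so do their primitives. If $|\omega_l-\omega_l'|\ge1$ for at least $k/8$ indices, we conclude that
$$d_S(p_{1,\omega},p_{1,\omega'})\ge\mathfrak c\varepsilon k^{-s-1},\qquad d_f(p_{1,\omega},p_{1,\omega'})\ge\mathfrak c\varepsilon k^{-s}.\tag{C.1}$$

The function $\xi_\omega$ is the $\bar\gamma$-th derivative of a compactly supported function of norm at most $\mathfrak C\varepsilon k^{-s-\bar\gamma}$. Use this for $|t|\le k$, and use $\|\xi_\omega\|\le\mathfrak C\varepsilon k^{-s}$ for $|t|>k$. Plancherel's identity gives, uniformly in $|c|\le1$,
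$$\int(1+|t|)^{-2\gamma}|\mathrm M[\xi_\omega](c+\iota t)|^2dt\le\mathfrak C\varepsilon^2k^{-2s-2\gamma}.\tag{C.2}$$

**Part 1.** For $\lambda\in(0,1]$, let $g$ be the density of the difference of two independent gamma variables with shape $\gamma/2$ and rate $\lambda$. Then
$$\mathrm M[g](z)=(1-z^2/\lambda^2)^{-\gamma/2}\qquad(|\operatorname{Re}z|<\lambda).$$
The density $g$ is positive, decreases in $|x|$, and is of exact order $|x|^{\gamma/2-1}e^{-\lambda|x|}$ at infinity. It follows that
$$p_j^\circ*g\ge\mathfrak ce^{-3\lambda|\cdot|/2},\qquad g*e^{-2\lambda|\cdot|}\le\mathfrak Cg.\tag{C.3}$$
The first inequality and Plancherel's identity give
$$\int\frac{u^2}{p_j^\circ*g}\le\mathfrak C\sum_\pm\int|\mathrm M[u](\pm3\lambda/4+\iota t)|^2dt.\tag{C.4}$$

Take $\lambda=1$ and let $\log U$ have density $g$. This error law belongs to $\mathcal U(\gamma,\rho)$. Apply (C.4) to $u=\xi_\omega*g$ and use (C.2). The $\chi^2$-divergence between the laws of $Y_1$ under $\omega$ and under $0$ is at most $\mathfrak C\varepsilon^2k^{-2s-2\gamma}$. The law of $Y_2$ does not depend on $\omega$.

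For $k:=8\vee\lceil n^{1/(2s+2\gamma+1)}\rceil$, the Kullback–Leibler divergences of the full samples are therefore at most $\mathfrak C\varepsilon^2k$. For small $\varepsilon$, the claim follows from (C.1).

**Part 2.** Let $J:=\lceil4\log n/\log\log n\rceil$ and $k:=2J$. Impose on $\omega\in[-1,1]^k$ the $J$ linear conditions $\int x^l\xi_\omega(x)dx=0$, $0\le l<J$. An extreme point of the resulting polytope has at least $J$ coordinates equal to $\pm1$. Thus (C.1) holds for this $\omega$ and $\omega'=0$.

Let $g$ now be the standard normal density. The Hermite expansion of $g(\cdot-x)/g$ gives
$$\|\xi_\omega*g\|_{\mathbb L^1}^2\le\int\frac{(\xi_\omega*g)^2}{g}=\sum_{l\ge J}\frac1{l!}\Big(\int x^l\xi_\omega(x)dx\Big)^2\le\mathfrak C\sum_{l\ge J}\frac{R^{2l}}{l!}=n^{-4+o(1)}.$$
The total variation distance between the laws of the full samples therefore tends to zero. Le Cam's two-point argument proves the claim.

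**Part 3.** The function $(1+z)\mathrm M[p_1^\circ](z)$ is bounded on vertical strips, and hence uniformly continuous on them. By assumption it is bounded away from zero on the imaginary axis. We can therefore choose $\lambda\in(0,1/4]$ such that
$$|\mathrm M[p_1^\circ](z)|\ge\mathfrak c(1+|z|)^{-1}\qquad(|\operatorname{Re}z|\le2\lambda).$$
On this strip $|\mathrm M[\xi_\omega](z)|\le\mathfrak C\varepsilon(1+|z|)^{-1}$. For small $\varepsilon$, the same lower bound thus holds for every $\mathrm M[p_{1,\omega}]$.

Define a real function $\zeta_\omega$ by
$$\mathrm M[\zeta_\omega]=-\mathrm M[\xi_\omega]/\mathrm M[p_{1,\omega}].$$
By Cauchy–Schwarz, the modulus of this transform has integral at most $\mathfrak C\|\xi_\omega\|_{H^2}\le\mathfrak C\varepsilon$ along every vertical line in the strip. Inversion along $\operatorname{Re}z=\pm2\lambda$ gives $|\zeta_\omega(x)|\le\mathfrak C\varepsilon e^{-2\lambda|x|}$.

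Let $g$ be the density from Part 1 with this $\lambda$, and put $g_\omega:=g+g*\zeta_\omega$. By (C.3) and $\int\zeta_\omega=0$, it is a probability density for small $\varepsilon$. Its transform is
$$\mathrm M[g_\omega]=\mathrm M[g]\,\mathrm M[p_1^\circ]/\mathrm M[p_{1,\omega}].$$
On the imaginary axis its modulus is at least $|\mathrm M[g]|/2$. The corresponding error law thus lies in $\mathcal U(\gamma,\rho)$ for $\rho\le\lambda^\gamma/2$.

Under hypothesis $\omega$, let the pair be $(p_{1,\omega},p_2^\circ)$ and let $\log U$ have density $g_\omega$. Since $p_{1,\omega}*g_\omega=p_1^\circ*g$, the law of the first sample does not depend on $\omega$. For the second sample, on $\operatorname{Re}z=\pm3\lambda/4$,
$$\big|\mathrm M[p_2^\circ*(g_\omega-g)]\big|=\big|\mathrm M[g]\,\mathrm M[\xi_\omega]\big|\,\frac{|\mathrm M[p_2^\circ]|}{|\mathrm M[p_{1,\omega}]|}\le\mathfrak C\big|\mathrm M[g]\,\mathrm M[\xi_\omega]\big|.$$
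By (C.2) and (C.4), the $\chi^2$-divergence of one observation is again at most $\mathfrak C\varepsilon^2k^{-2s-2\gamma}$. The choice $k:=8\vee\lceil m^{1/(2s+2\gamma+1)}\rceil$ completes the proof as in Part 1. ∎
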